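\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\DeclareMathOperator{\dom}{dom}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A telescoping proof of the generation theorem for monotone
vector fields in complete $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chaipunya, Kohsaka and Kumam
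\cite[Theorem 5.2]{CKK} on the exponential formula for a monotone vector field
in a complete $\CAT(0)$ space. The usual induction over a double sequence is
replaced by a telescoping sum, which compares one resolvent step of size
$\lambda$ with $m$ steps of size $\lambda/m$. Neither the resolvent identity nor
the Yosida approximation is needed. The proof does not use the geodesic
extension property assumed in \cite{CKK}, and it gives a smaller constant in the
error estimate.

\medskip
\noindent{\bf Keywords:} Exponential formula, Monotone vector field, Resolvent,
Nonexpansive semigroup, Quadrilateral inequality, $\CAT(0)$ space.

\noindent{\bf 2020 MSC:} 47H20, 47H05, 53C23.
\end{abstract}

\section{Introduction}

The construction of a nonlinear semigroup from resolvents, through the formula
$S(t)x=\lim_k J_{t/k}^k x$, was carried out in Banach spaces by Crandall and
Liggett \cite{CL}. Their estimates were later simplified by Rasmussen \cite{Ras}
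and Kobayashi \cite{Kob}. For convex functions on complete $\CAT(0)$ spaces, the
formula is due to Jost \cite{Jost} and Mayer \cite{Mayer} (see also
\cite{Sto,Bac}). Chaipunya, Kohsaka and Kumam \cite{CKK} defined monotone vector
fields on such spaces by means of tangent cones, and extended the formula to the
fields that satisfy a surjectivity condition. They obtained the error bound
$2t\abs{Ax}/\sqrt{k}$, assuming that geodesics can be extended to lines, and
asked whether this assumption can be dropped. These fields have since been
studied by Chaipunya and Kohsaka \cite{CK} and by Pischke
\cite[Section 4]{Pis}, who removed the assumption from one of the resolvent
results of \cite{CKK}.

The proof in \cite{CKK} follows the Banach space pattern. The resolvent identity
gives a recursion for the double sequence $\rho(J_\mu^j x,J_\lambda^k x)$, and
the recursion is solved by a numerical lemma quoted from the literature. The
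shortest earlier argument of this kind that we know is Kobayashi's, as presented
by Peypouquet and Sorin \cite[Section 2.3]{PS}, and it can be transferred to
$\CAT(0)$ spaces. There one derives a recursion, proposes the majorant
$\abs{Ax}\sqrt{(k\lambda-j\mu)^2+k\lambda^2+j\mu^2}$, checks it for $j=0$ and
for $k=0$, and propagates it by induction on $(j,k)$ with the Cauchy--Schwarz
inequality.

In this paper, we replace all of those steps by the inequality
\[
\rho^2(J_\lambda x,J_{\lambda/m}^m y)\le\rho^2(x,y)+\lambda^2\abs{Ay}^2,
\]
whose proof is one telescoping sum (Lemma \ref{lem:key}). Using it $k$ times
with $\lambda=t/k$ gives a squared error of at most $t^2\abs{Ax}^2/k$, and the
theorem follows. There is no recursion in two indices to solve and no majorant
to find. The saving comes from the quadrilateral inequality, which holds in
$\CAT(0)$ spaces but not in general Banach spaces.

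Some of the ingredients are old. Estimating squared distances between discrete
solutions is the method of Nochetto, Savar\'e and Verdi \cite{NSV} and of
Ambrosio, Gigli and Savar\'e \cite[Chapter 4]{AGS}, who interpolate in time and
integrate a differential inequality. See \cite{CHS} for recent work on discrete
variational inequalities in metric spaces. Summing one-step inequalities against
a fixed test point is the usual route to B\'enilan's integral inequality
\cite{Ben}, as in \cite[Section 2.3.3]{PS}. Our observation is that, when the
test point is the endpoint $J_\lambda x$ of the long step, the quadrilateral
inequality turns this sum directly into the required comparison. We have not
found this argument in the literature.

Section 2 recalls the two geometric inequalities that we need. Section 3 derives
the basic properties of resolvents from the definitions. Section 4 contains the
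telescoping lemma, the generation theorem and the semigroup law. No result of
\cite{CKK} is assumed.

\section{Preliminaries}

Throughout, $(H,\rho)$ is a complete $\CAT(0)$ space and $\N=\{1,2,\dots\}$. Thus
any $x,y\in H$ are joined by a unique constant speed geodesic
$\gamma_{x,y}:[0,1]\to H$, and
\begin{equation}\label{eq:CN}
\rho^2(\gamma_{x,y}(t),w)\le(1-t)\rho^2(x,w)+t\rho^2(y,w)-t(1-t)\rho^2(x,y)
\tag{CN}
\end{equation}
for all $w\in H$ and $t\in[0,1]$. The following \emph{quadrilateral inequality}
is a textbook fact. We recall its standard proof for completeness.

\begin{prop}[see {\cite[Section 1.2]{Bac}}]
For all $x,y,u,v\in H$,
\begin{equation}\label{eq:quad}
\rho^2(x,v)+\rho^2(y,u)\le\rho^2(x,u)+\rho^2(y,v)+2\rho(x,y)\rho(u,v).
\end{equation}
\end{prop}
\begin{proof}
Let $0<t<1$ and $z:=\gamma_{x,v}(t)$. The triangle inequality and \eqref{eq:CN}
give
\begin{align*}
\rho^2(y,u)&\le\tfrac1t\rho^2(y,z)+\tfrac1{1-t}\rho^2(z,u)\\
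&\le\rho^2(x,u)+\rho^2(y,v)-\rho^2(x,v)
+\tfrac{1-t}{t}\rho^2(x,y)+\tfrac{t}{1-t}\rho^2(u,v).
\end{align*}
Now take the infimum over $t$.
\end{proof}

\subsection{Tangent Spaces}

We keep the notation of \cite{CKK}. For $x,y\ne p$, let $\angle_p(x,y)$ be the
Alexandrov angle between $\gamma_{p,x}$ and $\gamma_{p,y}$. Two geodesics at
angle zero define the same \emph{direction}, and the \emph{tangent space} $T_pH$
is the Euclidean cone over the set of directions at $p$. We write
$t\gamma_{p,x}$ for the vector of norm $t\ge0$ that points from $p$ to $x\ne p$.
In particular, $\gamma_{p,x}$ also stands for a unit vector, while
$t\gamma_{p,p}$ stands for the vertex $0_p$. The product on $T_pH$ is
\[
g_p(t\gamma_{p,x},s\gamma_{p,y}):=ts\cos\angle_p(x,y),
\]
with the value $0$ if either vector is $0_p$. Clearly
$\abs{g_p(\eta,\nu)}\le\norm{\eta}\norm{\nu}$.

In a $\CAT(0)$ space, an Alexandrov angle does not exceed the corresponding
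angle of the Euclidean triangle with the same side lengths
\cite[Proposition II.1.7]{BH}. By the law of cosines, this means that
\begin{equation}\label{eq:cos}
\rho^2(p,x)+\rho^2(p,y)-\rho^2(x,y)
\le 2\rho(p,y)\,g_p\bigl(\rho(p,x)\gamma_{p,x},\gamma_{p,y}\bigr).
\end{equation}
This holds for all $p,x,y\in H$, since both sides vanish when $x=p$ or $y=p$.

\section{Monotone vector fields and their resolvents}

A \emph{vector field} $A$ assigns a set $Ap\subset T_pH$ to each $p\in H$. Put
$\dom A:=\{p\mid Ap\ne\varnothing\}$ and
$\abs{Ap}:=\inf_{\eta\in Ap}\norm{\eta}$.

\begin{dfn}[\cite{CKK}]
A vector field $A$ is \emph{monotone} if
\begin{equation}\label{eq:mono}
g_p(\eta,\gamma_{p,q})+g_q(\nu,\gamma_{q,p})\le0
\quad(\forall p,q\in H,\ \forall\eta\in Ap,\ \forall\nu\in Aq).
\end{equation}
Its \emph{resolvents} are $J_0:=I$ and, for $\lambda>0$,
\[
J_\lambda x:=\{p\in H\mid\lambda^{-1}\rho(p,x)\gamma_{p,x}\in Ap\}\subset\dom A.
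\]
The \emph{surjectivity condition} requires $J_\lambda x\ne\varnothing$ for all
$\lambda>0$ and $x\in H$.
\end{dfn}

The next proposition is proved as in Hilbert spaces \cite{Bre}. The inequality
in \ref{it:two} is the joint $(P_2)$ property of Leu\c{s}tean, Nicolae and
Sipo\c{s} \cite{LNS}. Part \ref{it:ne} is in \cite[Section 4]{CKK}, and so is the
bound $\rho(x,J_\lambda x)\le\lambda\abs{Ax}$ when geodesics are extendable.

\begin{prop}\label{prop:J}
Let $A$ be a monotone vector field with the surjectivity condition, and let
$\lambda,\mu>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:two} If $p\in J_\lambda x$ and $q\in J_\mu y$, then
\begin{equation}\label{eq:two}
\frac{\lambda}{\mu}\left[\rho^2(p,q)+\rho^2(q,y)-\rho^2(p,y)\right]
\le\rho^2(x,q)-\rho^2(p,q)-\rho^2(x,p).
\end{equation}
\item\label{it:ne} $J_\lambda$ is single-valued and nonexpansive.
\item\label{it:speed} If $x\in\dom A$ and $j\in\N\cup\{0\}$, then
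\begin{equation}\label{eq:speed}
\abs{AJ_\lambda^jx}\le\abs{Ax}
\quad\text{and}\quad
\rho(x,J_\lambda^jx)\le j\lambda\abs{Ax}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
\ref{it:two} In \eqref{eq:mono}, take $\eta=\lambda^{-1}\rho(p,x)\gamma_{p,x}$
and $\nu=\mu^{-1}\rho(q,y)\gamma_{q,y}$. Multiply by $2\lambda\rho(p,q)$ and
apply \eqref{eq:cos} to both terms.

\ref{it:ne} For $\mu=\lambda$, the inequalities \eqref{eq:two} and
\eqref{eq:quad} give
\[
2\rho^2(p,q)\le\rho^2(x,q)+\rho^2(y,p)-\rho^2(x,p)-\rho^2(y,q)
\le2\rho(x,y)\rho(p,q).
\]
Hence $\rho(p,q)\le\rho(x,y)$, which proves both claims.

\ref{it:speed} Let $p:=J_\lambda x$ and
$\eta:=\lambda^{-1}\rho(p,x)\gamma_{p,x}\in Ap$. For every $\nu\in Ax$,
monotonicity gives
\[
\abs{Ap}\le\norm{\eta}=g_p(\eta,\gamma_{p,x})\le-g_x(\nu,\gamma_{x,p})\le\norm{\nu}.
\]
Thus $\abs{AJ_\lambda x}\le\lambda^{-1}\rho(x,J_\lambda x)\le\abs{Ax}$.
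Iteration and the triangle inequality yield \eqref{eq:speed}.
\end{proof}

\section{The generation of the semigroup}

In this section, $A$ is a monotone vector field with the surjectivity condition.
We first compare one long step with $m$ short ones.

\begin{lem}\label{lem:key}
For all $\lambda>0$, $m\in\N$, $x\in H$ and $y\in\dom A$,
\[
\rho^2(J_\lambda x,J_{\lambda/m}^my)\le\rho^2(x,y)+\lambda^2\abs{Ay}^2.
\]
\end{lem}
\begin{proof}
Put $p:=J_\lambda x$ and $y_j:=J_{\lambda/m}^jy$. For $1\le j\le m$, apply
\eqref{eq:two} to $p=J_\lambda x$ and $y_j=J_{\lambda/m}y_{j-1}$, discarding the
term $\rho^2(y_j,y_{j-1})$. Then apply \eqref{eq:quad} to the points
$x,p,y,y_j$. This gives
\begin{align}
m\left[\rho^2(p,y_j)-\rho^2(p,y_{j-1})\right]
&\le\rho^2(x,y_j)-\rho^2(p,y_j)-\rho^2(x,p)\nonumber\\
&\le\rho^2(x,y)-\rho^2(p,y)+\left[2\rho(x,p)\rho(y,y_j)-\rho^2(x,p)\right].
\label{eq:tele}
\end{align}
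The last bracket is at most $\rho^2(y,y_j)$, hence at most
$\lambda^2\abs{Ay}^2$ by \eqref{eq:speed}. Averaging over $j=1,\dots,m$, we get
\[
\rho^2(p,y_m)-\rho^2(p,y)\le\rho^2(x,y)-\rho^2(p,y)+\lambda^2\abs{Ay}^2,
\]
and the term $\rho^2(p,y)$ cancels.
\end{proof}

We can now prove the generation theorem. It contains \cite[Theorem 5.2]{CKK},
which assumes the geodesic extension property and has $2t$ in place of $t$ on
the right of \eqref{eq:rate}.

\begin{thm}\label{thm:main}
Let $H$ be a complete $\CAT(0)$ space and $A$ a monotone vector field on $H$
with the surjectivity condition. For each $x\in\overline{\dom A}$, the limit
\[
S(t)x:=\lim_{k\to\infty}J_{t/k}^kx
\]
exists uniformly for $t$ in bounded subintervals of $[0,+\infty)$. If
$x\in\dom A$, then
\begin{equation}\label{eq:rate}
\rho(J_{t/k}^kx,S(t)x)\le\abs{Ax}\cdot\frac{t}{\sqrt k}
\quad(\forall t\ge0,\ \forall k\in\N).
\end{equation}
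\end{thm}
\begin{proof}
Write $S_k(t):=J_{t/k}^k$. Let $z\in\dom A$, $t>0$, $k,m\in\N$ and
$\lambda:=t/k$. Apply Lemma \ref{lem:key} to the pairs
$(J_\lambda^iz,J_{\lambda/m}^{im}z)$ for $i=0,\dots,k-1$. Since
$\abs{AJ_{\lambda/m}^{im}z}\le\abs{Az}$ by \eqref{eq:speed}, each application
adds at most $\lambda^2\abs{Az}^2$ to a squared distance that starts at $0$.
Therefore
\begin{equation}\label{eq:refine}
\rho(S_k(t)z,S_{km}(t)z)\le\sqrt{k}\,\lambda\abs{Az}=\abs{Az}\cdot\frac{t}{\sqrt k}.
\end{equation}
This is trivially true for $t=0$ as well.

Now let $x\in\overline{\dom A}$ and $T>0$. Comparing both $S_k(t)z$ and
$S_m(t)z$ with $S_{km}(t)z$, and using the nonexpansivity of the resolvents, we
obtain
\[
\sup_{0\le t\le T}\rho(S_k(t)x,S_m(t)x)
\le2\rho(x,z)+T\abs{Az}\left(\frac1{\sqrt k}+\frac1{\sqrt m}\right).
\]
As $z\in\dom A$ can be taken arbitrarily close to $x$, the sequence
$(S_k(\cdot)x)$ is uniformly Cauchy on $[0,T]$. It converges uniformly because
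$H$ is complete. Letting $m\to\infty$ in \eqref{eq:refine} gives
\eqref{eq:rate}.
\end{proof}

\begin{rmk}
The same proof gives \eqref{eq:rate} with an extra factor $\frac12$. Indeed, put
$a:=\rho(x,p)$ and $c:=(1+\frac1m)\lambda\abs{Ay}$ in Lemma \ref{lem:key}. Since
$\rho(y,y_j)\le\frac jm\lambda\abs{Ay}$, the average of the last bracket in
\eqref{eq:tele} is at most $ac-a^2\le c^2/4$. The bound in \eqref{eq:refine} is
therefore multiplied by $\frac12(1+\frac1m)$, and $m\to\infty$ yields
\[
\rho(J_{t/k}^kx,S(t)x)\le\abs{Ax}\cdot\frac{t}{2\sqrt k}\quad(\forall x\in\dom A).
\]
The constant $\frac12$ cannot be replaced by $0.45$. To see this, let
$H=\mathbb{C}$ and $Az=\mathrm{i}z$, so that
$J_\lambda z=z/(1+\mathrm{i}\lambda)$ and $S(t)z=e^{-\mathrm{i}t}z$. For $x=1$
and $t=\frac32\sqrt k$, the error is at least $1-(1+\frac9{4k})^{-k/2}$, which
tends to $1-e^{-9/8}>0.45\cdot\frac32$.
\end{rmk}

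For completeness, we also recover the companion statement
\cite[Theorem 5.3]{CKK}. The semigroup law is obtained by the usual passage
through rational times.

\begin{thm}\label{thm:semigroup}
In the setting of Theorem \ref{thm:main}, put $C:=\overline{\dom A}$. Then each
$S(t)$ is a nonexpansive self-mapping of $C$, the map $t\mapsto S(t)x$ is
continuous for each $x\in C$, and
\[
S(0)=I,\qquad S(s+t)=S(s)S(t)\quad(\forall s,t\ge0).
\]
\end{thm}
\begin{proof}
Each $S_k(t)$ is a nonexpansive self-mapping of $C$ and $S_k(0)=I$. These
properties pass to the limit.

Let $x\in\dom A$, $\lambda,\mu>0$, $p:=J_\lambda x$ and $q:=J_\mu x$. From
\eqref{eq:two} with $y=x$, the triangle inequality and \eqref{eq:speed}, we get
\[
(\lambda+\mu)\rho^2(p,q)\le(\lambda-\mu)\left[\rho^2(x,p)-\rho^2(x,q)\right]
\le\abs{\lambda-\mu}\,\rho(p,q)\,(\lambda+\mu)\abs{Ax}.
\]
Hence $\rho(J_\lambda x,J_\mu x)\le\abs{\lambda-\mu}\abs{Ax}$. By
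\eqref{eq:speed}, this remains true if $\lambda$ or $\mu$ is $0$. Applying it at
the point $J_\mu^ix$ gives
\[
\rho(J_\lambda^{i+1}x,J_\mu^{i+1}x)\le\rho(J_\lambda^ix,J_\mu^ix)+\abs{\lambda-\mu}\abs{Ax}.
\]
Take $\lambda=t/k$ and $\mu=s/k$, sum over $0\le i<k$, and let $k\to\infty$. The
result is $\rho(S(t)x,S(s)x)\le\abs{t-s}\abs{Ax}$. Since $\dom A$ is dense in
$C$ and every $S(t)$ is nonexpansive, $(t,x)\mapsto S(t)x$ is continuous on
$[0,+\infty)\times C$.

Finally, let $s=a/N$ and $t=b/N$ with $a,b,N\in\N$. For every $n\in\N$,
\[
S_{(a+b)n}(s+t)=J_{1/(nN)}^{(a+b)n}=S_{an}(s)S_{bn}(t).
\]
Both factors on the right are nonexpansive and converge pointwise on $C$ as
$n\to\infty$, so $S(s+t)=S(s)S(t)$. Continuity extends this to all $s,t\ge0$.
\end{proof}

\section*{Conclusions}

The generation theorem of \cite{CKK} follows from the elementary resolvent
inequalities of Proposition \ref{prop:J} and the telescoping sum of Lemma
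\ref{lem:key}. Since Proposition \ref{prop:J}\,\ref{it:speed} is read off
directly from monotonicity, no geodesic has to be extended. This answers the
second question of \cite{CKK} as far as the generation of the semigroup is
concerned. Our argument is narrower than Kobayashi's in two respects: it does
not apply to general Banach spaces, and it compares two partitions only through
a common refinement. We leave one question open.

\begin{enumerate}[label=Q\arabic*.]
\item The best constant in \eqref{eq:rate} lies between $0.45$ and $0.5$. What
is its value, and is it the same for complete $\CAT(0)$ spaces as for Hilbert
spaces?
\end{enumerate}

\end{document}
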